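\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Data}{\mathsf{Data}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{A Quadratic Gap between Bayesian and Query-Efficient Causal Learning\\ from Equally Sampled Single-Variable Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

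\begin{document}
\maketitle

\begin{abstract}
Bayesian causal discovery uses interventional samples economically, but on dense graphs its posterior ranges over exponentially many hypotheses. We determine, up to logarithmic factors, what it costs to avoid this enumeration in the following model. There are $n$ variables on a fixed finite alphabet, with a positive joint distribution and no hidden confounders. The learner may query observational marginal probabilities, and it receives $m$ samples from the uniform randomization of each single variable. Its error is the mean squared error of the causal mechanisms, averaged over the variables. A draw from the posterior has error $O(\log n/m)$. We give a polynomial-time algorithm with error $O(\sqrt{\log n/m})$ on every DAG, without faithfulness or sparsity. Our main theorem shows that this slower rate is essentially optimal. For $m\le n^{1/3}$, every learner that makes at most $2^{n^{1/3}}$ queries, answered to relative accuracy $2^{-n^{1/3}}$, has worst-case error $\Omega(1/(\sqrt m\log^3 n))$. This holds for binary, faithful models with a known essential graph and mechanisms in $[1/5,4/5]$, and it needs no complexity assumption. In this regime, efficiency therefore squares the number of samples per intervention. If also $m\ge\log^9 n$, the posterior cannot be sampled with that many queries, even approximately and even on data generated by the model.
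\end{abstract}

\section{Introduction}
\label{sec:intro}

In general, observational data determine a causal graph only up to Markov equivalence, and the remaining directions must be learned from experiments. Experimental samples are expensive, while observational ones are often plentiful. This motivates a model in which the observational distribution is known and only interventional samples are counted \citep{greenewald,elahi,zhou}. Without hidden confounders, a causal order then determines every interventional distribution, so Bayesian inference needs no parametric assumptions.

The obstacle is computation. \citet{greenewald} track the exact posterior on trees. \citet{zhou} handle general graphs by keeping, for each intervention target, a posterior over the orientations of the edges cut by that target. On a complete graph, even a one-vertex target has $2^{n-1}$ such orientations. They ask whether this space can be reduced enough to make large dense graphs tractable, and whether faithfulness and causal sufficiency can be weakened. Behind the first question is a more basic one: \emph{can an efficient algorithm use interventional samples as well as the posterior does?}

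We show that it cannot, and we find how much is lost. We study the design that randomizes each variable separately and takes the same number $m$ of samples from each experiment. Up to sampling fluctuations, this is the allocation of \citet{zhou} with targets of size one. The observational distribution of a dense graph is too large to read in full, so the learner accesses it through queries for marginal probabilities. The error is the average mean squared error of the learned mechanisms. For positive distributions on a fixed alphabet and no hidden confounders, a standard argument bounds the error of the posterior by $O(\log n/m)$. Under the same assumptions, our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm with error $O(\sqrt{\log n/m})$ on every DAG (Theorem~\ref{thm:upper} and Corollary~\ref{cor:oracle}). It needs no faithfulness, sparsity or minimum edge strength. It also tolerates imperfect observational predictors and a hidden confounder $U$, at an additive cost of $4/n$ times the sum of the predictors' total excess log-loss and the mutual information $I(X;U)$.
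\item We prove a matching lower bound (Theorem~\ref{thm:lower}), which is our main result. For $m\le n^{1/3}$, a learner with at most $2^{n^{1/3}}$ queries of relative accuracy $2^{-n^{1/3}}$ has worst-case error $\Omega(1/(\sqrt m\log^3n))$. So in this query model, ignoring factors polynomial in $\log n$, reaching error $\varepsilon\ge n^{-1/6}$ efficiently takes $\varepsilon^{-2}$ samples per variable, while $\varepsilon^{-1}$ suffice for the posterior. For $\log^9n\le m\le n^{1/3}$, no such learner can sample the posterior or find its mode (Corollary~\ref{cor:posterior}).
\item As a case study, we consider a variable that cannot be intervened on. With exact queries and polynomially many samples, we find an approximate adjustment set that contains only true ancestors of that variable (Proposition~\ref{prop:case}).
\end{itemize}

\textbf{Outline of the paper:} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the model and records the Bayesian rate. Sections~\ref{sec:init} and~\ref{sec:design} develop the algorithm. Section~\ref{sec:lower} states the lower bound, Section~\ref{sec:case} gives the case study, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the supplemental material.

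\section{Related Works}
\label{sec:related}

Earlier work falls into three groups. The first counts experiments and treats each outcome as exactly known. It includes non-adaptive designs built from separating systems \citep{shanmugam} and adaptive search \citep{choo22}. \citet{chevalley} and \citet{mazaheri} replace observational faithfulness by conditions on how interventions change marginal distributions.

The second group counts samples. Besides the Bayesian methods above, \citet{elahi} give a sequential method that also enumerates cut orientations. \citet{acharya} learn all interventional distributions when the graph is known and has bounded in-degree and bounded confounded components. \citet{wienobst} sample uniformly from a Markov equivalence class in polynomial time, which makes the prior of \citet{zhou} tractable. Corollary~\ref{cor:posterior} shows that this does not extend to the posterior in our query model. Our algorithm builds an order one vertex at a time. This is a familiar strategy under restrictions on the mechanisms or on how they vary across environments \citep{peters,gao,montagna}. Its score is related to the variational bound for KL divergence of \citet{nguyen}. The feature we need is that wrong early choices do not cause errors to compound.

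The third group concerns hardness. \citet{chickering} show that finding a sparse Bayesian network is NP-hard even with an inference oracle. That result involves neither interventions nor sample size. For halfspaces with label noise, \citet{diakonikolas} obtain a similar gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, for statistical query algorithms and low-degree tests. Our construction borrows the idea of hiding a set of low rank from an oracle \citep{goemans,svitkina}, and our analysis uses the transcript-ratio method of \citet{patarin}. Here the hidden set must be realized by a probability distribution, must survive queries at arbitrary values, and must stay hidden although the experiments leak information about every element. We know of no earlier tight statistical--computational gap for this model of causal discovery.

\section{Preliminaries}
\label{sec:prelim}

Let $X=(X_1,\dots,X_n)$, where each variable takes $r\ge2$ values, and let $V=[n]$. We write $x_R$ for the restriction of $x$ to $R\subseteq V$. The unknown causal DAG is $\mathcal D^*$, and $\pa(j)$ is the parent set of $j$ in it. For an order $\sigma$ of $V$, $\pred_\sigma(j)$ is the set of vertices before $j$.

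\begin{assumption}
\label{as:model}
The observational distribution $P$ is strictly positive, and $P(x)=\prod_j f_j(x)$ with mechanisms $f_j(x)=P(x_j\mid x_{\pa(j)})$. An intervention replaces the factors of its targets and keeps the others. In particular, there are no hidden confounders.
\end{assumption}

Setting $X_j$ uniformly at random gives the distribution
\[
P_j(x)=\frac{P(x)}{r f_j(x)}.
\]
For each $j\in V$, the learner receives an independent set $\Data_j$ of $m$ i.i.d.\ samples from $P_j$.

\begin{definition}[Oracle]
A \emph{$\xi$-oracle} for $P$ is a function $\widetilde P$ on partial assignments with $|\ln\widetilde P(x_R)-\ln P(x_R)|\le\xi$ for all $R$ and $x_R$. A \emph{query} is one evaluation of $\widetilde P$. Queries may depend on the data and on earlier answers. In running times, a query or an arithmetic operation counts as one step.
\end{definition}

\begin{definition}[Error]
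A learner outputs sets $\Pi_j\subseteq V\setminus\{j\}$. With $g_j(x)=P(x_j\mid x_{\Pi_j})$, its error is
\[
\Err=\frac1n\sum_{j=1}^n e_j,\qquad e_j=\E_P\big[(g_j(X)-f_j(X))^2\big].
\]
An order $\sigma$ stands for the output $\Pi_j=\pred_\sigma(j)$.
\end{definition}

Every topological order of $\mathcal D^*$ has error zero. The next lemma shows that $\Err$ measures how well interventions are predicted. Let $\widehat P_j=P/(rg_j)$ be the predicted version of $P_j$, and let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

\begin{lemma}
\label{lem:error}
Suppose Assumption~\ref{as:model} holds.
\begin{enumerate}
\item[(a)] $h^2(P_j,\widehat P_j)\ge e_j/(4r)$.
\item[(b)] If $r=2$ and $f_j\ge\eta$, then $h^2(P_j,\widehat P_j)\le3e_j/\eta^3$.
\item[(c)] Suppose $f_j\ge\eta$ for all $j\in T$, and either $|T|=1$ or the output is an order. Then the true and predicted distributions under any intervention $do(X_T=x_T)$ are within total variation distance $\eta^{-|T|-1}\sum_{j\in T}\sqrt{e_j}$.
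\end{enumerate}
\end{lemma}

Our benchmark is the posterior under the uniform prior on orders. For a complete essential graph, this is the uniform prior on the Markov equivalence class. The posterior weight of $\sigma$ is proportional to
\begin{equation}
\label{eq:likelihood}
\mathcal L_\sigma=\prod_{j\in V}\ \prod_{x\in\Data_j}\frac{P(x_{\pred_\sigma(j)})}{P(x_{\pred_\sigma(j)\cup\{j\}})}.
\end{equation}
The following bound is an instance of the classical square-root argument for posterior concentration \citep[e.g.,][]{walker}. We include it for comparison.

\begin{proposition}[Bayesian rate]
\label{prop:bayes}
Suppose Assumption~\ref{as:model} holds, and evaluate \eqref{eq:likelihood} with a $\xi$-oracle. With probability at least $1-\delta$, an order drawn from the resulting posterior has
\[
\Err\le\frac{8r}{m}\Big(\ln n+\frac{\ln(1/\delta)}{n}\Big)+16r\xi .
\]
The same bound holds, with the same probability, for all posterior modes.
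\end{proposition}

All the weights can be found with $nm2^n$ queries, and the posterior can be sampled by dynamic programming over subsets, as in \citet{koivisto}. We ask what is possible with far fewer queries.

\section{Algorithm Initializations}
\label{sec:init}

The algorithm works in a more general setting than Assumption~\ref{as:model}. In this section and in Theorem~\ref{thm:upper}, we allow a finite hidden variable $U$ with
\begin{equation}
\label{eq:hidden}
P(x,u)=P(u)\prod_j f_j(x_j\mid x_{\pa(j)},u),\qquad f_j>0 .
\end{equation}
As before, $P_j$ replaces $f_j$ by $1/r$, and only $X$ is observed. Assumption~\ref{as:model} is the case of constant $U$.

\subsection{Predictors}
For $j\in R\subseteq V$, a \emph{predictor} $g_{j,R}$ is a positive conditional distribution of $x_j$ given $x_{R\setminus\{j\}}$. The family of predictors is fixed independently of the interventional data, although only $O(n^2)$ of its members will be used. They may be trained on observational samples, or read from an oracle by normalizing $\widetilde P(x_R)$ over the $r$ values of $x_j$.

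\subsection{Scores}
The score of $j$ in $R$ measures how well the observational predictor guesses the randomized value of $X_j$:
\[
s_j(R)=r\,\E_{P_j}[g_{j,R}(X)]-1,\qquad
\widehat s_j(R)=\frac rm\sum_{x\in\Data_j}g_{j,R}(x)-1 .
\]
Two facts make it useful. Every nonempty $R$ contains a vertex of score zero, and the scores along any order bound the error of that order.

\begin{lemma}
\label{lem:score}
In model \eqref{eq:hidden}, the following hold for any predictors.
\begin{enumerate}
\item[(a)] If $j$ has no descendant in $R\setminus\{j\}$, then $s_j(R)=0$.
\item[(b)] For any order $\sigma$, put $R_j=\pred_\sigma(j)\cup\{j\}$ and $Q_\sigma=\prod_jg_{j,R_j}$. Then
\[
\frac14\sum_j\E_P\big[(g_{j,R_j}-f_j)^2\big]\le\sum_js_j(R_j)+D_{KL}(P_X\|Q_\sigma)+I(X;U),
\]
where $P_X$ is the observational distribution of $X$.
\end{enumerate}
\end{lemma}

\section{Algorithm Design and Analysis}
\label{sec:design}

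Lemma~\ref{lem:score} suggests removing a vertex of smallest score and repeating. Part (a) holds for every $R$, so a good choice remains available after earlier mistakes.

\begin{algorithm}[ht]
\caption{Ordering by predictability of the randomized value}
\label{alg:main}
\KwData{Predictors $g_{j,R}$ and samples $\Data_1,\dots,\Data_n$}
\KwResult{An order $\sigma$ of $V$}
$R\leftarrow V$, $\sigma\leftarrow$ empty list\;
\While{$R\ne\emptyset$}{
$j\leftarrow\arg\min_{i\in R}\widehat s_i(R)$, with ties broken by index\;
Put $j$ at the front of $\sigma$ and remove it from $R$\;
}
\Return{$\sigma$}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
In model \eqref{eq:hidden}, with probability at least $1-\delta$, the output $\sigma$ of Algorithm~\ref{alg:main} satisfies
\[
\frac1n\sum_j\E_P\big[(g_{j,R_j}-f_j)^2\big]\le6r\sqrt{\frac{\ln(2n^2/\delta)}{m}}+\frac4n\Big(D_{KL}(P_X\|Q_\sigma)+I(X;U)\Big).
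\]
\end{theorem}

The KL term is the total excess log-loss of the $n$ predictors along $\sigma$. The last term is at most $4H(U)/n$. So a confounder of entropy $o(n)$ has a vanishing effect on the average error, even if it is a parent of every variable.

\begin{corollary}
\label{cor:oracle}
Suppose Assumption~\ref{as:model} holds and the predictors are read from a $\xi$-oracle. Algorithm~\ref{alg:main} runs in polynomial time, makes at most $rn^2m$ queries, and with probability at least $1-\delta$ has
\[
\Err\le6r\sqrt{\ln(2n^2/\delta)/m}+12\xi .
\]
Suppose further that $\xi=0$ and that every edge $j\to i$ has $I\big(X_j;X_i\mid X_{(\pa(j)\cup\pa(i))\setminus\{j\}}\big)\ge\gamma>0$. If $m>2r^2\ln(2n^2/\delta)/\gamma^2$, then the output is a topological order of $\mathcal D^*$ with probability at least $1-\delta$.
\end{corollary}

\section{A Matching Lower Bound}
\label{sec:lower}

The rate of Algorithm~\ref{alg:main} is the square root of the Bayesian rate. Our main result is that every query-efficient learner suffers this loss.

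\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $1\le m\le n^{1/3}$. Consider any randomized learner that receives $m$ samples from each $P_j$ and makes at most $2^{n^{1/3}}$ queries. Then there are a binary model satisfying Assumption~\ref{as:model} and a $2^{-n^{1/3}}$-oracle for it such that
\[
\Err\ge\frac{c_0}{\sqrt m\,\ln^3n}
\]
with probability $1-o(1)$ as $n\to\infty$, uniformly over $m$ and the learner. Moreover, $\mathcal D^*$ is complete, $P$ is faithful to it, and all mechanisms take values in $[1/5,4/5]$.
\end{theorem}

The learner has unlimited computation between queries, and its output need not be acyclic. It also knows the essential graph, which is the complete undirected graph. By Lemma~\ref{lem:error}, on binary models with mechanisms in $[1/5,4/5]$, all three rates also hold for the average squared Hellinger error of the interventional distributions $P_j$.

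\begin{corollary}
\label{cor:posterior}
Let $\ln^9n\le m\le n^{1/3}$, and let the learner in Theorem~\ref{thm:lower} output an order. For the model and oracle given by that theorem, the expected total variation distance between the posterior and the law of the output given the data is $1-o(1)$. The output is a posterior mode with probability $o(1)$.
\end{corollary}

The construction has three ingredients.

\emph{Hidden order.} In a random code, a coordinate is unpredictable until enough others are known, and after that it is forced. We use codes on two large sets $A$ and $B$ that look as if $A$ were chosen freely and $B$ computed from it. In the true order, a hidden part of $B$ precedes a hidden part of $A$. This creates extra dependencies, which a query can see only if it is aligned with the hidden sets. Further coordinates, called keys, are placed early or late at random. They prevent the learner from checking a small guess.

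\emph{Weak evidence.} We mix many such codes, with an observed index. A coordinate in a hidden set departs from its apparent role in only a fraction $\tau$ of the codes. Missing the hidden sets costs error about $\tau$, up to logarithms. A sample, however, carries only about $\tau^2$ nats on whether its target is in a hidden set. So we can take $\tau$ close to $1/\sqrt m$.

\emph{Noise.} Each coordinate is observed through $O(\log n)$ noisy copies. This bounds the mechanisms away from $0$ and $1$, so no single sample is conclusive. It also lets a query put soft weights on coordinates, and much of the proof is needed to show that such queries do not expose the hidden sets.

\section{Case Study}
\label{sec:case}

\citet{zhou} estimate the effect of a variable that cannot be manipulated by intervening on its neighborhood and enumerating cut orientations. The scores give a polynomial-time alternative. Suppose $X_1$ cannot be manipulated, so that $\Data_j$ is available only for $j\ne1$. Put
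\begin{equation}
\label{eq:beta}
\beta=r\sqrt{\ln(2n^2/\delta)/(2m)} .
\end{equation}
Start from $R=V$. While some $j\in R\setminus\{1\}$ has $\widehat s_j(R)\le\beta$, remove the smallest such $j$. Return $L=R\setminus\{1\}$.

\begin{proposition}
\label{prop:case}
Suppose Assumption~\ref{as:model} holds and the oracle is exact. With probability at least $1-\delta$, every member of $L$ is an ancestor of $1$ and $I(X_1;X_{\pa(1)}\mid X_L)\le2n\beta$. On this event, if $f_1\ge\eta$, adjusting for $L$ gives the joint distribution under each $do(X_1=x_1)$ to within $\eta^{-2}\sqrt{n\beta}$ in total variation.
\end{proposition}

For fixed $r$ and $\eta$, accuracy $\varepsilon$ thus takes $m=O(n^2\varepsilon^{-4}\ln(n/\delta))$ samples per intervened variable. This complements \citet{choo24}, who study approximate adjustment when a valid adjustment set is already given.

\section{Conclusion}
\label{sec:conclusion}

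With query access to the observational distribution, dense causal models can be learned to constant average error in polynomial time from logarithmically many samples per variable. With equal sampling and $m\le n^{1/3}$, tractability changes the rate from $1/m$ to $1/\sqrt m$, up to logarithms. No compression of the posterior avoids this within the query budget and accuracy of Theorem~\ref{thm:lower}.

The lower bound has limits. It is asymptotic, it allows the oracle an exponentially small error, and it concerns approximate learning rather than exact recovery under a minimum edge strength. It also relies on equal sampling, since a learner that concentrated its samples on a few keys would learn their positions. We do not know whether unequal or adaptive single-variable sampling lets an efficient learner reach the Bayesian rate. Larger intervention targets, and hardness for distributions with a short explicit description, are not covered either.

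\clearpage
\appendix
\section*{Supplemental Material}

\section{Proofs of Lemma~\ref{lem:error} and Proposition~\ref{prop:bayes}}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Write $f=f_j$ and $g=g_j$. Then
\[
h^2(P_j,\widehat P_j)=\frac1r\E_P\big[(f^{-1/2}-g^{-1/2})^2\big]=\frac1r\E_P\Big[\frac{(g-f)^2}{fg(\sqrt f+\sqrt g)^2}\Big].
\]
The denominator is at most $4$, which gives (a).

For (b), the points with $g\ge\eta/2$ have denominator at least $\eta^3/2$ and contribute at most $e_j/\eta^3$. The other points contribute at most $\E_P[\mathbf 1\{g<\eta/2\}/(2g)]=P(E)/2$, where $E$ is the event that $\min_aP(X_j=a\mid X_{\Pi_j})<\eta/2$. Given $E$, with probability at least $1/2$ we have $g(X)>1-\eta/2$, while always $f(X)\le1-\eta$. So $e_j\ge P(E)\eta^2/8$. Since $\eta\le1/2$, the total is at most $e_j/\eta^3+4e_j/\eta^2\le3e_j/\eta^3$.

For (c), on points that agree with $x_T$ the two distributions are $P/\prod_{j\in T}f_j$ and $P/\prod_{j\in T}g_j$. Their distance is the sum of the positive parts of the difference, which is at most
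\[
\eta^{-|T|}\,\E_P\Big(1-\prod_{j\in T}\frac{f_j}{g_j}\Big)_+\le\eta^{-|T|}\sum_{j\in T}\E_P\Big(1-\frac{f_j}{g_j}\Big)_+\le\eta^{-|T|-1}\sum_{j\in T}\E_P|g_j-f_j| .
\]
Finally, $\E_P|g_j-f_j|\le\sqrt{e_j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $\pi$ be a topological order of $\mathcal D^*$, and let $\widetilde{\mathcal L}$ denote the weights computed from the oracle. Fix $\sigma$. The probability that $\sigma$ is drawn, and the probability that it is a mode, are both at most
\[
\E\min\{1,\widetilde{\mathcal L}_\sigma/\widetilde{\mathcal L}_\pi\}\le e^{2\xi nm}\,\E\sqrt{\mathcal L_\sigma/\mathcal L_\pi}=e^{2\xi nm}\prod_j\Big(1-\tfrac12h^2(P_j,\widehat P_j)\Big)^m .
\]
By Lemma~\ref{lem:error}(a), this is at most $\exp(2\xi nm-nm\,\Err(\sigma)/(8r))$. Sum over the at most $n^n$ orders that violate the claimed bound.
\end{proof}

\section{Proofs of Lemma~\ref{lem:score}, Theorem~\ref{thm:upper} and Corollary~\ref{cor:oracle}}

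\begin{proof}[Proof of Lemma~\ref{lem:score}]
Under $P_j$, the variable $X_j$ is uniform and independent of its non-descendants. A predictor sums to one over $x_j$, which gives (a).

For (b), put $w_j=g_{j,R_j}/f_j$. Since $P_j=P/(rf_j)$, we have $s_j(R_j)=\E_Pw_j-1$. Also $\prod_jw_j=Q_\sigma(x)/P(x\mid u)$. Taking expected logarithms gives the identity
\[
\sum_j\E_P[w_j-1-\ln w_j]=\sum_js_j(R_j)+D_{KL}(P_X\|Q_\sigma)+I(X;U).
\]
Now $\ln w\le2(\sqrt w-1)$ gives $w-1-\ln w\ge(\sqrt w-1)^2$. For $f,g\in(0,1]$ we have $(g-f)^2=f(\sqrt g+\sqrt f)^2(\sqrt{g/f}-1)^2\le4(\sqrt{g/f}-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sets $R$ depend on the data, so we first justify reusing the samples. Fix $j$, and consider an auxiliary run that minimizes over $R\setminus\{j\}$ at each step and so never removes $j$. This run visits $n$ sets, and they are independent of $\Data_j$. The real run agrees with it until $j$ is removed. Hence $j$ is scored only at those $n$ sets.

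Each summand $rg_{j,R}$ lies in $[0,r]$. Apply Hoeffding's inequality conditionally on the data of the other vertices, and take a union bound over $n^2$ pairs. With $\beta$ as in \eqref{eq:beta}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:conc}
|\widehat s_j(R)-s_j(R)|\le\beta\quad\text{for every score that the algorithm computes.}
\end{equation}
Every nonempty $R$ contains a vertex with no other descendant in $R$, and its score is zero. So on \eqref{eq:conc} each removed vertex has $s_j(R_j)\le2\beta$. Apply Lemma~\ref{lem:score}(b) and note that $8/\sqrt2\le6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
There are at most $n^2$ scores, and each takes $rm$ queries. Each predictor is within a factor $e^{2\xi}$ of the true conditional. So $D_{KL}(P\|Q_\sigma)\le2n\xi$, and replacing a predictor by the true conditional changes its squared error by at most $4\xi$. The first claim follows from Theorem~\ref{thm:upper}.

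For the second claim, note that $2\beta<\gamma$. Suppose \eqref{eq:conc} holds and, inductively, that $R$ contains the parents of all its members. If $j\in R$ has a child $i\in R$, then by $w-1\ge\ln w$ and the chain rule,
\[
s_j(R)\ge\E_P\ln\frac{g_{j,R}}{f_j}=I(X_j;X_{R\setminus\{j\}}\mid X_{\pa(j)})\ge I\big(X_j;X_i\mid X_{(\pa(j)\cup\pa(i))\setminus\{j\}}\big)>2\beta .
\]
So the removed vertex has no child in $R$, and the induction continues.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We construct a random model and oracle on which every deterministic learner fails with probability $1-o(1)$. Averaging over a randomized learner's coins and then fixing the instance proves the theorem. Throughout, $n$ is large. Put
\begin{gather*}
\ell=\lceil100\ln n\rceil,\qquad t=\lfloor n/(3\ell)\rfloor,\qquad k=\lceil n^{0.55}\rceil,\qquad\Lambda=2^{\sqrt n},\qquad\zeta=\Lambda^{-1/6},\\
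\lambda=\frac1{10\ell},\qquad\rho=\frac\lambda{40},\qquad\tau=\frac{c_1}{\sqrt{m\ell\ln n}},\qquad c_2=3^{-31},
\end{gather*}
where $c_1>0$ is a small absolute constant fixed in Lemma~\ref{lem:side}. Let $q$ be the power of two in $[n^{0.4},2n^{0.4})$.

\subsection{The Hard Instances}

Take disjoint sets of \emph{sites} $A,B,W_1,\dots,W_q$ with $|A|=|B|=t$ and $|W_z|=k$. The members of $W_z$ are the \emph{keys} of component $z$. Put $N_z=A\cup B\cup W_z$.

\paragraph{The secret.}
All the following choices are independent. Each site of $A\cup B$ is \emph{moved} with probability $\rho$. For each $z$, each moved site is \emph{switched in $z$} with probability $\tau$. Each key is \emph{early} or \emph{late} with equal probability. Let $A'\subseteq A$ and $B'\subseteq B$ be the moved sites, and let $J_z\subseteq A'$ and $K_z\subseteq B'$ be those switched in $z$. Order the sites in four layers, and by index within a layer:
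\[
(A\setminus A')\cup\{\text{early keys}\}\ \prec\ B'\ \prec\ A'\ \prec\ (B\setminus B')\cup\{\text{late keys}\}.
\]
Call the secret \emph{regular} if $|A\setminus A'|\ge t/2$ and $\big||K_z|-|J_z|\big|\le\sqrt n$ for all $z$. Each difference $|K_z|-|J_z|$ is a sum of $t$ independent centered terms in $[-1,1]$, and $n/t\ge3\ell$. By Hoeffding's inequality, the secret is regular with probability $1-o(1)$.

\paragraph{The codes.}
Fix $z$, which we often omit from the notation. Partition $N_z$ as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$i$ & $I_i$ & $O_i$\\
\midrule
1 & $(A\setminus A')\cup\{\text{early keys in }W_z\}$ & $B'\setminus K_z$\\
2 & $K_z$ & $J_z$\\
3 & $A'\setminus J_z$ & $(B\setminus B')\cup\{\text{late keys in }W_z\}$\\
\bottomrule
\end{tabular}
\end{center}
Choose uniformly random functions $\varphi_i:\{0,1\}^{I_1\cup\dots\cup I_i}\to\{0,1\}^{O_i}$, independently for all $i$ and $z$. Define
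\begin{equation}
\label{eq:code}
\cC_z=\big\{y\in\{0,1\}^{N_z}:\ y_{O_i}=\varphi_i(y_{I_1\cup\dots\cup I_i})\text{ for }i=1,2,3\big\}.
\end{equation}
The sites of $O=O_1\cup O_2\cup O_3$ are \emph{forced in $z$}. All other sites, including those outside $N_z$, are \emph{free in $z$}. Every site of $O_i$ comes after all of $I_1\cup\dots\cup I_i$. So in a uniform codeword, a forced bit is a function of the earlier bits, and a free bit is uniform given them. Put
\[
F_0=I_1,\qquad F_1=I_1\cup O_1,\qquad F_2=F_1\cup I_2\cup O_2,\qquad F_3=N_z,\qquad p_i=2^{-|O\cap F_i|}.
\]
The code has density $p=p_3$ in $\{0,1\}^{N_z}$. Let $\mathbf p$ be the vector of the $q$ densities.

\paragraph{The causal model.}
Draw $Z$ uniformly from $[q]$, and draw a bit $Y_j$ for every site as follows. Toss a coin that shows heads with probability $1-\zeta$. On heads, $Y_{N_Z}$ is a uniform element of $\cC_Z$ and the other bits are uniform. On tails, all bits are uniform.

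The variables $X$ are the $\log_2q$ bits of $Z$, then $\ell$ \emph{copies} of each $Y_j$, each flipped independently with probability $1/4$, and independent fair padding bits that bring the total to $n$. There is room, because $\ell(2t+kq)+\log_2q\le2n/3+o(n)$. Let $P$ be the law of $X$.

Order the variables with the bits of $Z$ and the padding first, followed by the copies, site by site in the order above. Let $\mathcal D^*$ be the complete DAG in this order, with mechanisms $f_v=P(x_v\mid x_{\pred(v)})$. All mechanisms lie in $[1/4,3/4]$. The coin and $Y$ serve only to define $P$. They are not variables of the causal model, so Assumption~\ref{as:model} holds.

\subsection{What the Experiments Reveal}

Let $P^\circ$ be the law of $(X,Y)$ given heads. For a copy $v$ of site $j$, let $Y_{\prec j}$ be the bits of the earlier sites, and put
\[
f_v^\circ=P^\circ(x_v\mid x_{\pred(v)},y_{\prec j}).
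\]
For the remaining variables put $f_v^\circ=1/2$.

If $j$ is forced in $Z$, then $f^\circ_v$ is $1/4$ or $3/4$ according to whether $v$ was flipped. If $j$ is free, then $f_v^\circ$ is the conditional probability of one noisy copy of a fair bit given the preceding copies. This is unchanged when all the copies are complemented. So in each of the two cases, $f_v^\circ\in[1/4,3/4]$ is a fixed function of the \emph{noise pattern} of $j$, which is the set of its flipped copies.

Majority vote recovers a given $Y_j$ from its copies except with probability $e^{-\ell/8}\le n^{-12}$. So the pair consisting of $Y_{\prec j}$ and the coin equals a function of $X_{\pred(v)}$, except with probability $\epsilon_0\le n^{-11}+\zeta$. Conditioning on this pair in addition to $X_{\pred(v)}$ therefore changes a conditional probability by at most $2\epsilon_0$ in expectation. Hence
\begin{equation}
\label{eq:mech}
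\E_{P^\circ}|f_v-f_v^\circ|\le2\epsilon_0/(1-\zeta)\le n^{-10}.
\end{equation}
It follows that $P_v=P/(2f_v)$ is within $L^1$ distance $4\zeta+8n^{-10}$ of the $X$-marginal of $P^\circ/(2f_v^\circ)$. There are $nm$ samples. So at a total cost of $o(1)$ in probability, we may draw $\Data_v$ from $P^\circ/(2f_v^\circ)$. We also draw one \emph{test sample} from $P^\circ$, which stands in for a fresh sample from $P$.

Under $P^\circ/(2f_v^\circ)$, the pair $(Z,Y)$, the padding, and the noise at all sites other than $j$ keep their joint law. Given these, the noise pattern of $j$ has one of two fixed laws, according to whether $j$ is free or forced in $Z$. The likelihood ratio of these two laws lies in $[1/3,3]$.

Let the \emph{side information} $\cS$ consist of everything in all samples except the codewords $Y_{N_Z}$. That is, it lists $Z$, the padding, the noise patterns, and the bits $Y_j$ outside $N_Z$. Given the secret, $\cS$ is independent of the functions $\varphi_i$. Given $\cS$ and the codes, the sample codewords are independent and uniform in their codes.

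\begin{lemma}
\label{lem:side}
Given $\cS$, the parts of the secret that belong to different sites are independent. With probability $1-o(1)$, $\cS$ is \emph{typical}, meaning that conditionally on $\cS$:
\begin{enumerate}
\item[(a)] each site of $A\cup B$ is moved with probability at most $2\rho$;
\item[(b)] each site of $A\cup B$ is switched in any given $z$ with probability at least $c_2\rho\tau$;
\item[(c)] each key is early with probability in $[c_2,1-c_2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The side information in the $M=m\ell$ samples that target copies of $j$ depends on the secret only through the part belonging to $j$. The rest of $\cS$ does not depend on that part. So the posterior is a product.

The probability that $30$ of these samples have a given value of $Z$ is at most $(M/q)^{30}=O(n^{-2}\ln^{30}n)$. There are at most $nq\le2n^{1.4}$ pairs $(j,z)$, so with probability $1-o(1)$ this happens for no pair. Condition on such values of $Z$, which are independent of the secret.

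The likelihood ratio between the two roles of $j$ in $z$ now lies in $[3^{-30},3^{30}]$. A key's position affects its role only in its own component, so (c) holds.

For $j\in A\cup B$, let $L_{jz}$ be this ratio for switched against unswitched. The data multiply the odds that $j$ is moved by
\[
T_j=\prod_z\big(1+\tau(L_{jz}-1)\big).
\]
At most $M$ factors differ from $1$, and they are independent given whether $j$ is moved. We have $\E L_{jz}=1$ if $j$ is not moved, and $\E L_{jz}=1+O(\tau)$ if it is. So the logarithm of each factor has size $O(\tau)$ and mean $O(\tau^2)$, with absolute implied constants. Since $M\tau^2=c_1^2/\ln n$, Hoeffding's inequality gives $T_j\in[1/2,2]$ with probability at least $1-2n^{-2}$ when $c_1$ is small enough.

On this event, the posterior probability that $j$ is moved lies in $[\rho/2,2\rho]$. Given that it is moved, it is switched in $z$ with posterior probability $\tau L_{jz}/(1-\tau+\tau L_{jz})\ge3^{-30}\tau$. A union bound over $j$ proves (a) and (b).
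\end{proof}

\subsection{The Oracle}

Let $P^u$ be the law of $(X,Y)$ given tails. It does not depend on the secret or the codes. For a query $x_R$ and a component $z$, let $\mu=\mu_z$ be the law of $Y_{N_z}$ given $x_R$ under $P^u$. This is a product measure, and each marginal has odds $3^i$ for an integer $|i|\le\ell$. By Bayes' rule,
\begin{equation}
\label{eq:marginal}
P(x_R)=P^u(x_R)\Big(\zeta+(1-\zeta)\operatorname*{avg}_z\frac{\mu_z(\cC_z)}{\mathbf p_z}\Big),
\end{equation}
where the average is over the values of $z$ compatible with $x_R$.

Call $y$ \emph{heavy} if $\mu(y)>p/\Lambda$, and let $H$ be the set of heavy points. Then $|H|\le\Lambda/p$. The oracle evaluates \eqref{eq:marginal}, but it replaces $\mu(\cC)/p$ by
\begin{equation}
\label{eq:replace}
\mu(\cC\cap H)/p+\mu(H^c)
\end{equation}
whenever the two differ by at most $3\Lambda^{-1/3}$. Its relative error is at most $3\Lambda^{-1/3}/\zeta=3\Lambda^{-1/6}$, far below $2^{-n^{1/3}}$.

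The following quantity measures how well a query is aligned with the secret:
\[
\Gamma(\mu)=\max_{i\in\{0,1,2\}}\ \max_{w}\ \frac1{p_i}\sum_{y:\,y_{F_i}=w}\min\{\mu(y),p\}.
\]
It does not depend on the functions $\varphi_i$. Call a query \emph{safe} if $\Gamma(\mu_z)\le\Lambda^{-5}$ for every $z$.

\begin{lemma}
\label{lem:safe}
Fix a typical $\cS$ and a query. Conditionally on $\cS$, the probability that the secret is regular and the query is unsafe is at most $\exp(-n^{0.54})$.
\end{lemma}

\begin{proof}
Fix $z$, write $\mu^{(j)}$ for the marginal of $\mu$ at site $j$, and put
\[
\theta=1-\lambda,\qquad\epsilon_j=\min\{\mu^{(j)}(0),\mu^{(j)}(1)\},\qquad a_j=(1-\epsilon_j)^\theta,\qquad b_j=(1-\epsilon_j)^\theta+\epsilon_j^\theta .
\]
Then $a_j\le1\le b_j$ and $2^{-\lambda}b_j\le1\le2^\theta a_j$.

Use $\min\{\mu(y),p\}\le\mu(y)^\theta p^\lambda$ and $p^\lambda/p_i=2^{\theta|O\cap F_i|-\lambda|O\setminus F_i|}$. The expression with index $i$ in $\Gamma$ is then at most a product over $j\in N_z$, with these factors:
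\begin{center}
\begin{tabular}{lcc}
\toprule
 & $j\in F_i$ & $j\notin F_i$\\
\midrule
$j$ free & $a_j$ & $b_j$\\
$j$ forced & $2^\theta a_j$ & $2^{-\lambda}b_j$\\
\bottomrule
\end{tabular}
\end{center}
The sets $J_z$ and $K_z$ lie both inside $F_i$ or both outside it. So for a regular secret, counting $J_z$ as free and $K_z$ as forced changes the product by a factor of at most $2^{\sqrt n}=\Lambda$. After this change, all of $A$ is free and all of $B$ is forced. Taking the larger possible factor at each moved site, we obtain $\Gamma(\mu)\le\Lambda\prod_{j\in N_z}G_j$, where
\[
G_j=\begin{cases}
a_j&j\in A\setminus A'\text{ or $j$ is an early key},\\
b_j&j\in A',\\
2^\theta a_j&j\in B',\\
2^{-\lambda}b_j&j\in B\setminus B'\text{ or $j$ is a late key}.
\end{cases}
\]
The $G_j$ are independent given $\cS$. We bound their conditional means by Lemma~\ref{lem:side}.

\emph{Sites of $A$.} Since $\epsilon_j\ge4^{-\ell}$, we have $\epsilon_j^{-\lambda}\le4^{1/10}<1.15$. Hence $a_j\le1-\theta\epsilon_j\le1-0.95\epsilon_j$ and $b_j\le1+0.2\epsilon_j$. The site is moved with probability at most $1/2$, so $\E G_j\le1$.

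\emph{Sites of $B$.} If $\epsilon_j=1/2$, both values of $G_j$ equal $1$. Otherwise $\epsilon_j\le1/4$, because the odds are a power of $3$. As $b_j$ increases with $\epsilon_j$,
\begin{equation}
\label{eq:drop}
2^{-\lambda}b_j\le\tfrac34\big(\tfrac23\big)^\lambda+\tfrac14\,2^\lambda\le1-\lambda/10 .
\end{equation}
The last step holds for small $\lambda$, since the derivative of the middle expression at $0$ is below $-0.13$. Also $2^\theta a_j\le2$, so $\E G_j\le1-\lambda/10+4\rho=1$.

\emph{Keys.} Both values of $G_j$ are at most $1$. If $\epsilon_j=1/2$, then $a_j=2^{-\theta}\le1-\lambda/10$. Otherwise \eqref{eq:drop} applies. So $\E G_j\le1-c_2\lambda/10$.

By Markov's inequality and a union bound over $z$, the probability in the lemma is at most $q\Lambda^6\exp(-c_2\lambda k/10)\le\exp(-n^{0.54})$.
\end{proof}

\begin{lemma}
\label{lem:light}
For every secret, with probability $1-o(1)$ over the codes, the oracle uses \eqref{eq:replace} in every component of every safe query.
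\end{lemma}

\begin{proof}
Fix a safe query and a component. For $i=0,\dots,3$, let $\Sigma_i$ be $1/p_i$ times the $\mu$-mass of the points outside $H$ that satisfy the first $i$ equations in \eqref{eq:code}. Then $\Sigma_0=\mu(H^c)\le1$ and $\Sigma_3=\mu(\cC\setminus H)/p$.

Given $\varphi_1,\dots,\varphi_{i-1}$, the variable $\Sigma_i$ has mean $\Sigma_{i-1}$. It is a sum of independent nonnegative terms, one for each input of $\varphi_i$. The points that contribute to one term agree on $F_i$ and have $\mu(y)\le p/\Lambda$. So each term is at most $1/\Lambda$. For $i\le2$ this follows from safety, and for $i=3$ the term involves a single point.

If $\Sigma_{i-1}\le2$, Bernstein's inequality gives $|\Sigma_i-\Sigma_{i-1}|\le\Lambda^{-1/3}$ except with probability $2\exp(-\Lambda^{1/3}/5)$. Apply this for $i=1,2,3$ in turn, and take a union bound over the $3^n$ possible queries and the $q$ components.
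\end{proof}

\subsection{Replacing the Codes by Unstructured Sets}

After the learner outputs its sets $\Pi_v$, let it make $2n$ more queries to compute the predictions
\[
\widehat f_v=\widetilde P(x_{\Pi_v\cup\{v\}})/\widetilde P(x_{\Pi_v})
\]
at the test sample $x$. It makes at most $Q=2^{n^{1/3}}+2n=\Lambda^{o(1)}$ queries in all.

Consider a simulator that knows $\cS$, $\mathbf p$ and the sample codewords, and hence the data. It runs the learner. At each query it is told $\cC\cap H$ in every component, and it always answers using \eqref{eq:replace}. Its \emph{transcript} consists of the sample codewords and the sets it is told. If all its queries are safe and the event of Lemma~\ref{lem:light} holds, it reproduces the actual run.

We compare two laws for the transcript. The \emph{real} law uses the codes \eqref{eq:code}. In the \emph{ideal} law, the secret and $\cS$ are drawn as before, but the sample codewords are independent uniform points of their cubes $\{0,1\}^{N_z}$. The set $\cC_z$ contains the sample points of component $z$, and it contains each other point independently with probability $\mathbf p_z$. Given $\cS$, the ideal transcript depends on the secret only through $\mathbf p$.

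In a given component, let $\cH$ be the union of the heavy sets of all queries. The \emph{known codewords} are the sample codewords, with multiplicity, and the further codewords found in $\cH$. A \emph{fiber} is the set of points with a given restriction to $I_1$. Call a transcript \emph{good} for a secret if:
\begin{enumerate}
\item[(i)] all queries are safe;
\item[(ii)] each component has at most $\Lambda^2$ known codewords;
\item[(iii)] in each component, the known codewords lie in distinct fibers.
\end{enumerate}
We always have $p|\cH|\le Q\Lambda$. A heavy point satisfies $p\le\Lambda\min\{\mu(y),p\}$. So (i) implies that, for $i\le2$ and every $w$,
\begin{equation}
\label{eq:kappa}
\frac p{p_i}\,\big|\{y\in\cH:y_{F_i}=w\}\big|\le\kappa:=Q\Lambda^{-4}.
\end{equation}

\begin{lemma}
\label{lem:ratio}
Given the secret and $\cS$, the real probability of each good transcript is at least $1-o(1)$ times its ideal probability, uniformly.
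\end{lemma}

\begin{proof}
The simulator is deterministic. So an attainable transcript occurs exactly when the samples take the listed values and each code meets the corresponding $\cH$ in the listed set. Both probabilities factor over the components.

Fix a component with $s_0$ samples, $s_1$ further known codewords, and $d$ other points in $\cH$. The ideal probability is
\[
2^{-|N_z|s_0}p^{s_1}(1-p)^d .
\]
Under the real law, each point is a codeword with probability $p$. The restrictions of the code to different fibers are independent, because they use different inputs of the $\varphi_i$. The code has exactly $p2^{|N_z|}$ elements. By (iii), the real probability is
\[
(p2^{|N_z|})^{-s_0}\,p^{s_0+s_1}\,\omega=2^{-|N_z|s_0}p^{s_1}\omega,
\]
where $\omega$ is the probability that none of the $d$ points is a codeword, given that the known codewords are. It factors over the fibers.

Consider a fiber with no known codeword that holds $d_w$ of the $d$ points. By \eqref{eq:kappa} with $i=0$, we have $pd_w\le\kappa$. Its factor is at least
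\[
1-pd_w\ge e^{-pd_w-\kappa pd_w}\ge(1-p)^{d_w}e^{-\kappa pd_w}.
\]

Now consider a fiber with a known codeword $y'$, and a point $y\ne y'$ in it. Let $i\le2$ be largest with $y_{F_i}=y'_{F_i}$. If $y$ and $y'$ agree on $I_{i+1}$, they differ on $O_{i+1}$, so $y$ is not a codeword. Otherwise $y$ uses new inputs of $\varphi_{i+1},\dots,\varphi_3$, and it is a codeword with conditional probability $p/p_i$. By \eqref{eq:kappa}, the factor of this fiber is at least $1-3\kappa$.

So by (ii), $\omega\ge(1-p)^de^{-\kappa Q\Lambda}(1-3\kappa\Lambda^2)$. The ratio in one component is at least $1-\Lambda^{-2+o(1)}$, and there are $q$ components.
\end{proof}

Let $z^*$ be the component of the test sample, and let $v(j)$ be the first copy of site $j$. The simulated predictions determine a guess for $K_{z^*}$:
\[
\widehat K=\{j\in B:\ |\widehat f_{v(j)}-\tfrac12|<\tfrac18\}.
\]

\begin{lemma}
\label{lem:ideal}
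Under the ideal law, with probability $1-o(1)$, the transcript is good and $|\widehat K\triangle K_{z^*}|\ge c_2\rho\tau t/2$.
\end{lemma}

\begin{proof}
Fix a typical $\cS$. The vector $\mathbf p$ has at most $(n+1)^q\le\exp(n^{0.41})$ possible values. For each value, generate an ideal transcript independently of the secret. The actual ideal transcript can be taken to be the one indexed by the true $\mathbf p$.

By Lemma~\ref{lem:safe}, the probability that the secret is regular and any of these transcripts has an unsafe query is at most $Q\exp(n^{0.41}-n^{0.54})=o(1)$. The secret is regular and $\cS$ is typical with probability $1-o(1)$, so (i) holds with probability $1-o(1)$.

For a fixed set $\widehat K$, the events $j\in\widehat K\triangle K_{z^*}$ for $j\in B$ are independent given $\cS$. By Lemma~\ref{lem:side}, each has probability at least $\min\{c_2\rho\tau,1-2\rho\}=c_2\rho\tau$. Since $m\le n^{1/3}$, we have $\rho\tau t=\Omega(n^{5/6}/\ln^3n)$. By the Chernoff bound, fewer than $c_2\rho\tau t/2$ of the events occur with probability at most $\exp(-n^{0.8})$. A union bound over the values of $\mathbf p$ proves the claim about $\widehat K$.

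For (ii) and (iii), fix a regular secret. Examine new heavy points one at a time. Each is a codeword with probability $p$, given the past. The expected number of known codewords in a component is at most $nm+1+Q\Lambda$. So Markov's inequality and a union bound give (ii) with probability $1-o(1)$.

Some two samples share a fiber with probability at most $(nm+1)^22^{-t/2}$. For the other collisions, stop the process just before an unsafe query, or when (ii) first fails. By \eqref{eq:kappa}, in each component at most $\Lambda^2\kappa/p$ examined points lie in the fiber of a codeword known at the time. The probability that any such point is a codeword is at most $q\Lambda^2\kappa=o(1)$. This gives (iii).
\end{proof}

\subsection{Completing the Proof}

By Lemma~\ref{lem:ratio}, the event of Lemma~\ref{lem:ideal} also has probability $1-o(1)$ under the real law. By Lemma~\ref{lem:light}, the simulation then agrees with the actual run, except with probability $o(1)$.

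At the test sample, $f^\circ_{v(j)}=1/2$ for $j\in K_{z^*}$, and $f^\circ_{v(j)}\in\{1/4,3/4\}$ for the other $j\in B$. So every $j\in\widehat K\triangle K_{z^*}$ has $|\widehat f_{v(j)}-f^\circ_{v(j)}|\ge1/8$. By \eqref{eq:mech} and Markov's inequality, with probability $1-o(1)$ we have $|f_v-f_v^\circ|\le1/32$ for all $v$. The accuracy of the oracle gives $|\widehat f_v-g_v|\le1/32$, where $g_v=P(x_v\mid x_{\Pi_v})$. So with probability $1-o(1)$, the test sample satisfies
\[
\frac1n\sum_v\big(g_v(x)-f_v(x)\big)^2\ge\frac{c_2\rho\tau t}{512\,n}\ge\frac{4c_0}{\sqrt m\,\ln^3n}
\]
for an absolute constant $c_0>0$.

This event depends only on the instance and the observed samples. So it still has probability $1-o(1)$ when the data come from the $P_v$ and the test sample from $P$. With probability $1-o(1)$ over the instance and the data, its conditional probability over the test sample is at least $1/2$. In that case $\Err\ge2c_0/(\sqrt m\ln^3n)$.

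It remains to make $P$ faithful. Each conditional independence statement confines a distribution to a proper algebraic subset of the simplex. So there is a distribution $P'$ with $|\ln(P'/P)|\le1/\Lambda$ everywhere that has no conditional independences. It is faithful to the complete DAG $\mathcal D^*$.

Keep the same oracle, which is a $2^{-n^{1/3}}$-oracle for $P'$. All conditional probabilities change by a factor of at most $e^{2/\Lambda}$. So the mechanisms lie in $[1/5,4/5]$, the law of the data changes by $o(1)$ in total variation, and the error of each output changes by $O(1/\Lambda)$. Hence $\Err\ge c_0/(\sqrt m\ln^3n)$ for $P'$ with probability $1-o(1)$. \qed

\section{Proof of Corollary~\ref{cor:posterior}}

Take the model and oracle from Theorem~\ref{thm:lower}, and let $\mathcal G$ be the set of orders with error at most $32\ln n/m$. Apply Proposition~\ref{prop:bayes} with $\xi=0$ and $\delta=1/n$. The expected posterior mass of $\mathcal G$ is at least $1-1/n$, and $\mathcal G$ contains all modes with probability at least $1-1/n$. For $m\ge\ln^9n$ and large $n$, we have $32\ln n/m<c_0/(\sqrt m\ln^3n)$. So the learner's output lies in $\mathcal G$ with probability $o(1)$. Both claims follow. \qed

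\section{Proof of Proposition~\ref{prop:case}}

Until $j$ is removed, the procedure agrees with an auxiliary run that never removes $j$ and does not read $\Data_j$. So \eqref{eq:conc} holds with probability at least $1-\delta$, as before. Assume it does.

Fix a topological order $\pi$ of $\mathcal D^*$, and let $R=L\cup\{1\}$ be the final set. Suppose $L$ contains a non-ancestor of $1$, and let $j$ be the last one in $\pi$. No descendant of $j$ is $1$ or an ancestor of $1$, so $j$ has no descendant in $R\setminus\{j\}$. Then $\widehat s_j(R)\le\beta$, and the procedure would not have stopped. So $L$ consists of ancestors of $1$.

For a removed vertex $j$, let $R_j$ be the set from which it was removed. Then $\E_P\ln(g_{j,R_j}/f_j)\le s_j(R_j)\le2\beta$. By the chain rule, $\prod_{j\notin R}g_{j,R_j}=P(x)/P(x_R)$. Expanding $P(x_R)$ in the order $\pi$ gives
\[
2n\beta\ge\sum_{j\notin R}\E_P\ln\frac{g_{j,R_j}}{f_j}=\E_P\ln\frac{\prod_{i\in R}f_i}{P(X_R)}=\sum_{i\in R}I\big(X_i;X_{\pa(i)}\mid X_{R\cap\pred_\pi(i)}\big).
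\]
All terms are nonnegative, and the term for $i=1$ is $I(X_1;X_{\pa(1)}\mid X_L)$.

That term is the expected KL divergence from the mechanism of $X_1$ to $P(\cdot\mid X_L)$. By Pinsker's inequality, the choice $\Pi_1=L$ has $e_1\le n\beta$. Lemma~\ref{lem:error}(c) with $T=\{1\}$ completes the proof. \qed

\end{document}
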